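# Do Optimally Trained Transformers Need Filter Stability to Predict Hidden Markov Data?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Akman, Feldman Starosta, Saldi and Yüksel bound the next-token error of an optimally trained Transformer on a hidden Markov source of finite order. Their rate requires a Dobrushin contraction condition, and their sample term is exponential in the window length $M$. We remove both restrictions. For every transition kernel, initial law and prediction time, the memory error is $O(M^{-1/2})$ and the quantization error has a bound free of $M$. Lower bounds show that both estimates are essentially sharp. We construct a Transformer whose size is polylogarithmic in $M$, which makes the sample term polylogarithmic in $M$ too. We then train on a single trajectory of length $r$ and select the context length at prediction time. Up to logarithmic factors, this attains the minimax rate $r^{-1/(D+2)}$ for Lipschitz observation densities bounded below on $[0,1]^D$, and $\sqrt{R/r}$ for $R$ symbols. No stationarity, ergodicity, mixing or observability is assumed.

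## 1 Introduction

A longer context carries more information about the next token, but how much data does it take to exploit it?

Akman et al. (2026) study this problem for noisy observations of a Markov chain of order $N$. The observations are quantized at resolution $1/s$ into $R$ tokens, and a Transformer is trained to optimality on $\tilde K$ independent windows of length $M$. Their main theorem (§5.2 of their paper) bounds its expected total variation error, with probability $1-\delta$, by

$$
\boldsymbol\alpha^{\lfloor M/N\rfloor}+\Big(1+\frac{2M}{q_{\min}}\Big)\frac{L_\psi}{s}+(1+\sqrt2)\sqrt{\frac{R^M C_\delta}{q_{\min}\mu^s_{\min}\tilde K}}+\frac{\eta}{\sqrt2}.\tag{1}
$$

Here $\boldsymbol\alpha\in[0,2]$ is built from Dobrushin coefficients, and the observation densities are $L_\psi$-Lipschitz and at least $q_{\min}$. The number $\mu^s_{\min}$ bounds the mass of each quantization cell from below, $C_\delta=R\log2+M\log R+\log(3/\delta)$, and $\eta$ is an architecture error.

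The first term is vacuous unless $\boldsymbol\alpha<1$. Under a weaker filter stability condition, the same authors obtain convergence without a rate. The third term reflects the fact that their Transformer is a lookup table. Even when $0<\boldsymbol\alpha<1$, making (1) smaller than $\varepsilon$ for observations in $[0,1]^D$ takes $\exp(c\log^2(1/\varepsilon))$ samples.

We show that $\varepsilon^{-(D+2)}$ tokens suffice, up to logarithmic factors, for every latent chain on a given finite alphabet and of a given order. No method can improve this exponent.

### 1.1 Related Works

**Memory in prediction.** Sharan et al. (2018) show that a window of length $M$ predicts a $k$-state hidden Markov model with Kullback–Leibler error $(\log k)/M$, averaged over time. Related estimates go back to Birch (1962), and Park and Tu (2026) extend the averaged bound to continuous states. The bound (1) concerns each fixed time. There we find that the window may need to be linear in $k$.

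Han, Jiang and Wu (2024) determine the minimax Kullback–Leibler risk of predicting a stationary hidden Markov model from one trajectory, and also treat general emission classes. Their estimator averages the conditionals of a universal code designed for the model class. We borrow their averaging over suffixes as a proof device. For stationary sources, their bounds have better logarithmic factors and better dependence on $k$ than ours. Our results cover non-stationary sources and concern cross-entropy minimization over a full class of networks, whose members need not be filters.

**Representing filters by Transformers.** Liu et al. (2023) simulate automata in logarithmic depth by recursive doubling, and Hu, Liu and Jin (2024) apply this idea to hidden Markov models. We use it as well. The use of binary position codes and rounding to make attention exact follows Li et al. (2024). The rank restriction of a softmax readout was identified by Yang et al. (2018). We handle it with piecewise Taylor expansions, a standard tool in low-rank approximation (Udell and Townsend, 2019).

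**Statistical guarantees for training.** Kong, Dexheimer and Schmidt-Hieber (2026) analyze cross-entropy minimization on independent documents from a two-factor language model. Wu and Cai (2026) obtain parameter-counting rates for sparse masked diffusion Transformers on mixtures of hidden Markov trees. For Markov data, the generalization bounds of Kavian, Zaidi and Sefidgaran (2026) involve a mixing time. Our proofs use the Hellinger analysis of maximum likelihood (Wong and Shen, 1995; Zhang, 2006), and our selection rule adapts the method of Lepski (1990).

### 1.2 Contributions

1. Theorem 2.2 bounds the memory and quantization errors at every time, without filter stability. Proposition 2.3 gives the corresponding lower bounds.
2. Theorem 5.1 improves (1) with the same sampling scheme, layer equations and training criterion. Only the dimensions, grids and position code change. The factor $R^M$ becomes $R$ times a polylogarithm, and no separate architecture term remains.
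3. Theorem 5.3 and Corollary 5.4 give minimax rates, up to logarithms, for Transformers trained on a single trajectory.

The third result faces an obstacle that the second does not. The best rate needs windows so long that the trajectory contains few disjoint ones, and a trained network may behave arbitrarily on a kind of window it has not seen. We prove a tail bound that separates the typical error from the probability of such a failure. Comparing the predictions at successive context lengths then limits the damage that a failure can cause.

Throughout, $C$ denotes absolute constants, $\log$ is the natural logarithm, and $\|P-P'\|=\sup_A|P(A)-P'(A)|$.

## 2 Finite Memory without Filter Stability

Let $\{Z_t\}_{t\ge0}$ be a time-homogeneous Markov chain of order $N$ on a finite set $S$ with $|S|\ge2$. Its transition kernel and initial law are arbitrary. Given this chain, the observations $Y_t$ are independent with laws $Q(\cdot\mid Z_t)$ on a compact metric space $\mathbb Y$. These laws have densities $\psi(\cdot\mid z)$ with respect to a probability measure $\mu$.

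The process $X_t=(Z_t,\dots,Z_{t+N-1})$ is a first order chain with $k=|S|^N$ states. Let $\mathbb P_x$ denote the law of the source started from $X_0=x$. We measure non-stationarity by

$$
\Theta=\sum_{x\in S^N}\theta_x,\qquad \theta_x=\sup_{t\ge0}\Pr(X_t=x).
$$

Always $1\le\Theta\le k$, and $\Theta=1$ for a stationary source.

A quantizer $q^s:\mathbb Y\to\Lambda_s$ divides $\mathbb Y$ into $R\ge2$ cells $C_v$, $v\in\Lambda_s$, of positive measure and diameter at most $2/s$. The tokens are $V_t=q^s(Y_t)$, and the window at time $t$ is $w_t=V_{t-M+1:t}$. We write $p_x(u)$ for the $\mathbb P_x$-probability that the tokens begin with the string $u$. The map

$$
\Xi_s\nu=\sum_v\nu(v)\,\mu(\cdot\mid C_v)
$$

turns a law on tokens into a law on $\mathbb Y$ and preserves total variation distance.

We use three predictive distributions:

$$
P_r=\Pr(Y_{r+1}\in\cdot\mid Y_{0:r}),\qquad \bar P_r=\Pr(V_{r+1}\in\cdot\mid V_{0:r}),\qquad \hat P_r^{M,s}=\Pr(V_{r+1}\in\cdot\mid w_r).
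$$

The error due to truncation and quantization is $\mathcal B_r(M,s)=\mathbb E\|P_r-\Xi_s\hat P_r^{M,s}\|$.

### 2.1 Upper bounds

The channel enters our bounds only through

$$
\Delta_s=\max_{z\in S}\mathrm{KL}\big(Q(\cdot\mid z)\,\|\,\bar Q(\cdot\mid z)\big),\qquad \bar Q(\cdot\mid z)=\Xi_s\big(q^s_\#Q(\cdot\mid z)\big).
$$

For an unquantized finite alphabet, $\Delta_s=0$. The following assumptions of Akman et al. are imposed only where we name them:

- **(A1)** $\psi\ge q_{\min}>0$.
- **(A2)** Each $\psi(\cdot\mid z)$ is $L_\psi$-Lipschitz.

**Proposition 2.1.** *Under (A2), $\Delta_s\le 2L_\psi/s$. Under (A1) and (A2), $\Delta_s\le L_\psi^2/(q_{\min}s^2)$.*

**Theorem 2.2.** *For every source, every $M\ge1$ and every $r\ge M-1$,*

$$
\mathcal B_r(M,s)\le\sqrt{\frac{\Theta\log k}{2(M+1)}}+\sqrt{\frac{\Theta\Delta_s}{2}}.
$$

### 2.2 Lower bounds

A periodic source can concentrate its prediction errors at one phase of the period. This makes the factor $\Theta$ necessary in both terms, even for predictors that know the source.

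**Proposition 2.3.** *There are sources with $N=1$, $q_{\min}=1/2$ and $L_\psi=1$ that have the following properties.*

*(i) Given integers $\theta,b\ge1$ and $M\ge\theta b$, there is one with $\Theta=\theta$, $k=\theta2^b$ and*

$$
\sup_{r\ge M}\ \inf_\nu\ \mathbb E\|P_r-\nu(\cdot\mid Y_{r-M+1:r})\|\ge\frac1{16}\sqrt{\frac{\Theta\log_2(k/\Theta)}{M}}.
$$

*(ii) Divide $\mathbb Y=[0,1]$ into $s$ equal intervals. Given an even $\theta\in[2,s^2]$, there is one with $\Theta=\theta$ and $k=2\theta$ such that, for infinitely many $r$,*

$$
\inf_\nu\ \mathbb E\|P_r-\nu(\cdot\mid V_{0:r})\|\ge\frac{\sqrt\Theta}{320\,s}.
$$

In these ranges the quantization term is sharp up to a constant. The memory term is sharp up to a constant when $\Theta\le\sqrt k$, and up to $\sqrt{\log k}$ otherwise.

## 3 The Control Formulation and Training

We use the quantized Transformer of Akman et al. It has $T$ layers of width $d$, with one head per layer. An integer $\ell$ with $2^\ell>M$ sets the precision.

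Let $\mathrm{rd}$ round each coordinate to the nearest point of $\{-1,0,1\}$. Let $\mathrm{pos}(i)\in\{0,1\}^d$ hold the binary digits of $i$ in its first $\ell$ coordinates and zeros elsewhere. A prompt $w\in\Lambda_s^M$ is embedded as $x^i=\mathrm{rd}(E_E\mathbf e_{w_i}+\mathrm{pos}(i))$. Each layer applies, with its own weights,

$$
x^i\ \mapsto\ \mathrm{rd}\bigg(W_W\,\mathrm{ReLU}(W_Ax^i+W_b)+\frac{\sum_{j}e^{\beta\langle W_Qx^i,W_Kx^j\rangle}W_Vx^j}{\sum_{j}e^{\beta\langle W_Qx^i,W_Kx^j\rangle}}\bigg).\tag{2}
$$

The five matrices are $d\times d$, and $\beta\ge\ell$ is fixed. The prediction is $\mathsf T^\gamma(\cdot\mid w)=\mathrm{softmax}(E_Ux^M)$, evaluated after the last layer.

A policy $\gamma$ lists all the weights, including $E_E\in\mathbb R^{d\times R}$ and $E_U\in\mathbb R^{R\times d}$. Let $\Gamma$ be the set of all policies whose entries are multiples of $2^{-4\ell}$ in $[-2^\ell,2^\ell]$, and put

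$$
H=\log|\Gamma|=\big(T(5d^2+d)+2dR\big)\log(2^{5\ell+1}+1).\tag{3}
$$

In particular, $H\ge3\ell$.

Given training pairs $(w^l,v^l)$, an *optimally trained* policy is a minimizer of $-\sum_l\log\mathsf T^\gamma(v^l\mid w^l)$ over $\Gamma$, with ties broken by any fixed rule. This is the criterion that Akman et al. minimize by dynamic programming, with their measure quantizer set at a level where it is exact.

## 4 Construction of a Small Approximating Transformer

### 4.1 Positive models

Let $\lambda$ be a law on $S^N$, $A$ a stochastic matrix on $S^N$, and $B$ a kernel from $S$ to $\Lambda_s$. They define a hidden Markov law on token strings:

$$
g(v_1\cdots v_j)=\lambda\,O(v_1)\cdots O(v_j)\mathbf 1,\qquad O(v)=\mathrm{diag}\big(B(v\mid x_1)\big)_{x\in S^N}\,A.
$$

We call $g$ an *$\ell$-positive model* if all entries of $\lambda$, $A$ and $B$ are at least $2^{-\ell}$. For any law $g$ on strings, write $g(u'\mid u)=g(uu')/g(u)$. For a window $w$, write $g_i(v\mid w)=g(v\mid u)$, where $u$ consists of the last $i$ tokens of $w$.

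In this section, $\epsilon\in(0,1]$ and

$$
2^\ell\ge 8kRM/\epsilon.\tag{4}
$$

This forces $\ell\ge5$.

**Lemma 4.1.** *For every source and every law $\lambda_0$ on $S^N$, there is an $\ell$-positive model $g$ such that, for all strings $u$ and all strings $u'$ of length at most $M+1$,*

$$
\text{(i)}\quad g(u')\ge e^{-\epsilon}\sum_x\lambda_0(x)p_x(u'),\qquad\qquad\text{(ii)}\quad g(u'\mid u)\ge e^{-\ell}\max_xp_x(u').
$$

### 4.2 The approximation result

Our Transformer multiplies the matrices $O(w_t)$ by recursive doubling in floating point arithmetic. The readout needs separate care. Giving each logit its own coordinates requires $d\ge R$, and hence at least $R^2$ weights. When $R$ is large, we write the logits as linear functions of polylogarithmically many features of the filter.

**Theorem 4.2.** *There is an absolute integer $C_0$ with the following property. Assume (4), and set*

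$$
\rho=\min\{R,(\ell+2)^{2|S|}\},\qquad T=\ell^{C_0},\qquad d=\ell^{C_0}k^3\rho.
$$

*For every $\ell$-positive model $g$ and every $0\le i\le M$, some $\gamma\in\Gamma$ satisfies*

$$
|\log\mathsf T^\gamma(v\mid w)-\log g_i(v\mid w)|\le\epsilon\qquad\text{for all }v,w.
$$

We use these dimensions from now on. By (3),

$$
H\le\ell^Ck^6R\,\min\{R,(\ell+2)^{2|S|}\}.\tag{5}
$$

Thus $H$ is polynomial in $k$, $R$ and $\ell$. For fixed $S$ and $N$, it is linear in $R$ up to a power of $\ell$.

## 5 Main Results: Error Bounds for Trained Transformers

### 5.1 The bound for independent windows

**Theorem 5.1.** *Consider any source as in Section 2. Let $r\ge M\ge1$, $\tilde K\ge1$, $\delta\in(0,1)$ and $\ell=\lceil\log_2(8kRM\tilde K)\rceil$. Let $\gamma^*$ be optimally trained on $\tilde K$ independent copies of $(w_r,V_{r+1})$. With probability at least $1-\delta$, for an independent test sequence,*

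$$
\mathbb E_{Y_{0:r}}\big\|P_r-\Xi_s\mathsf T^{\gamma^*}(\cdot\mid w_r)\big\|\le\underbrace{\sqrt{\frac{\Theta\log k}{2(M+1)}}}_{\text{memory}}+\underbrace{\sqrt{\frac{\Theta\Delta_s}{2}}}_{\text{quantization}}+\underbrace{\sqrt{\frac{2H+3\log(2/\delta)+2}{\tilde K}}}_{\text{sample complexity}},
$$

*where $H$ satisfies (5). The first two terms may be replaced by $\mathcal B_r(M,s)$.*

In their proof of (1), Akman et al. bound $\mathcal B_r(M,s)$ by its first two terms. Their geometric memory rate therefore remains available whenever it applies.

Theorem 5.1 draws one label from every $M+1$ tokens. Without filter stability, $M$ may have to be polynomial in the inverse accuracy, so this sampling scheme wastes data. We next use overlapping windows.

### 5.2 The bound for a single trajectory

The only data are now $V_{0:r}$, and the task is to predict $Y_{r+1}$. Take $\ell=\lceil\log_2(8kRr^2)\rceil$. For $1\le M\le r/H$, let $\gamma_M$ be optimally trained on the pairs

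$$
(w_{t-1},V_t),\qquad M\le t\le r-M,
$$

and let $\hat{\mathsf T}_M=\mathsf T^{\gamma_M}(\cdot\mid w_r)$ be its prediction from the last $M$ tokens.

**Proposition 5.2.** *For every source, every $1\le M\le r/H$ and every $\tau>0$,*

$$
\Pr\big(\|\hat{\mathsf T}_M-\bar P_r\|>\tau\big)\le130\,\Theta k\ell^2\Big(\frac1{M\tau^2}+\frac{MH}{r}\Big).
$$

Integrating over $\tau$ and optimizing over one value of $M$ gives only the rate $(H/r)^{1/3}$. To improve it, we let short windows check the longer ones.

**Selection rule.** If $r<H$, let $\hat{\mathsf T}$ be uniform. Otherwise, set $J=\lfloor\log_4(r/H)\rfloor$ and train one Transformer for each length $M_j=2^{J+j}$, $0\le j\le J$. Let $\hat\jmath$ be the largest $j\in\{0,\dots,J\}$ such that

$$
\|\hat{\mathsf T}_{M_i}-\hat{\mathsf T}_{M_{i-1}}\|\le3\cdot2^{-i}\qquad\text{for all }1\le i\le j,
$$

and output $\hat{\mathsf T}=\hat{\mathsf T}_{M_{\hat\jmath}}$. The procedure uses no information about the latent chain beyond $|S|$ and $N$.

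**Theorem 5.3.** *For every source as in Section 2 and every $r\ge1$,*

$$
\mathbb E\|P_r-\Xi_s\hat{\mathsf T}\|\le\sqrt{\frac{\Theta\Delta_s}{2}}+C\,\Theta k\ell^3\sqrt{\frac Hr}.
$$

### 5.3 Minimax optimality

**Corollary 5.4.** *Fix $S$ and $N$. In each case below, for $r\ge3$, the predictor of Theorem 5.3 has worst-case expected error at most $c_1\varepsilon_r(\log r)^{|S|+C}$. Every predictor based on $Y_{0:r}$ has worst-case expected error at least $c_2\varepsilon_r$.*

*(i) The class consists of all sources on $[0,1]^D$, with the sup metric and Lebesgue measure, that satisfy (A1) and (A2) with $q_{\min}=1/2$ and $L_\psi=1$. Here $\varepsilon_r=r^{-1/(D+2)}$, and the cells are cubes of side $1/s$ with $s=\lceil r^{1/(D+2)}\rceil$.*

*(ii) The class consists of all sources on an alphabet of even size $R\le r$, left unquantized. Here $\varepsilon_r=\sqrt{R/r}$.*

*The positive constants $c_1,c_2$ depend only on $|S|$, $N$ and, in (i), $D$.*

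## 6 Conclusion

On hidden Markov sources of finite order, optimally trained Transformers need neither filter stability nor a sample exponential in the context length. With a data-driven context length, they attain the minimax rate from one trajectory up to logarithmic factors.

These guarantees are statistical. Like (1), they assume exact minimization and do not give an efficient training algorithm. We have not optimized the powers of $k$ and $\ell$ in the sample terms, and we do not know whether one fixed context length can attain the rate of Theorem 5.3.

## Appendix A. Proofs of the Results in Section 2

### A.1 Auxiliary Results

**Lemma A.1.** *Let $g$ be a law on $\Lambda_s^{M+1}$ with $g\ge e^{-c}p_x$ for every $x$, and put $G=\frac1{M+1}\sum_{i=0}^Mg_i$. For $r\ge M-1$,*

$$
\mathbb E\,\mathrm{KL}\big(P_r\,\|\,\Xi_sG(\cdot\mid w_r)\big)\le\Theta\Big(\frac c{M+1}+\Delta_s\Big),\qquad \mathbb E\,\mathrm{KL}\big(\bar P_r\,\|\,G(\cdot\mid w_r)\big)\le\frac{\Theta c}{M+1}.
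$$

*Proof.* Strings with $g(u)=0$ almost surely do not occur, so their conditionals may be chosen arbitrarily. For $0\le i\le M$, define

$$
a_x(i)=\mathbb E_x\,\mathrm{KL}\big(\mathbb P_x(Y_i\in\cdot\mid Y_{0:i-1})\,\|\,\Xi_sg(\cdot\mid V_{0:i-1})\big)\ge0.
$$

Let $\Xi_s$ act coordinatewise on laws of strings, and let $\mathcal L_x$ be the law of $Y_{0:M}$ under $\mathbb P_x$. The chain rule and the hypothesis give

$$
\sum_{i=0}^Ma_x(i)=\mathrm{KL}(\mathcal L_x\|\Xi_sg)\le c+\mathrm{KL}(\mathcal L_x\|\Xi_sp_x)\le c+(M+1)\Delta_s.\tag{6}
$$

For the last step, observe that $\Xi_sp_x$ is the observation law of the same chain through the channel $\bar Q$. Revealing the hidden path can only increase the divergence, and given that path both laws are products.

Now fix $i$ and set $t=r+1-i\ge0$. The measure $P_r$ is the conditional expectation of $\Pr(Y_{r+1}\in\cdot\mid X_t,Y_{0:r})$ given $Y_{0:r}$. By the Markov property, this latter measure is the $\mathbb P_{X_t}$-predictor evaluated at $Y_{t:r}$. Convexity in the first argument gives

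$$
\mathbb E\,\mathrm{KL}\big(P_r\,\|\,\Xi_sg_i(\cdot\mid w_r)\big)\le\sum_x\Pr(X_t=x)\,a_x(i)\le\sum_x\theta_x\,a_x(i).
$$

Average over $i$, use convexity in the second argument, and apply (6). This proves the first claim. The second is the first applied to the source with observations $V_t$, for which $\Delta_s=0$. ∎

The next lemma is the usual argument of Assouad (1983).

**Lemma A.2.** *Let $\phi_1,\dots,\phi_b$ be supported on disjoint sets of $\mu$-measure $1/b$, with $|\phi_i|\le1$, $\int\phi_i\,d\mu=0$ and $\int|\phi_i|\,d\mu=c_0/b$. For $\sigma\in\{\pm1\}^b$, let $Q_\sigma$ have density $1+a\sum_i\sigma_i\phi_i$, where $0<a\le1/4$ and $16na^2\le b$. If $\sigma$ is uniform, every possibly randomized estimator $\nu$ based on $n$ independent draws from $Q_\sigma$ satisfies $\mathbb E\|Q_\sigma-\nu\|\ge c_0a/4$.*

*Proof.* We have $\|Q_\sigma-\nu\|\ge\frac12\sum_i|\int\mathrm{sgn}\,\phi_i\,d(Q_\sigma-\nu)|$. Flipping $\sigma_i$ moves $\int\mathrm{sgn}\,\phi_i\,dQ_\sigma$ by $2ac_0/b$. The two laws of one draw have $\chi^2$-divergence at most $8a^2/b$. By Pinsker's inequality, the two laws of the sample are within $\sqrt{4na^2/b}\le1/2$ in total variation. Hence the $i$th absolute value, averaged over these two laws, is at least $ac_0/(2b)$. Sum over $i$. ∎

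### A.2 Proof of Proposition 2.1

Fix $z$. Let $m_v$ and $\mathrm{Var}_v$ be the mean and variance of $\psi(\cdot\mid z)$ under $\mu(\cdot\mid C_v)$. The divergence in $\Delta_s$ is at most the $\chi^2$-divergence

$$
\sum_{v:\,m_v>0}\mu(C_v)\,\mathrm{Var}_v/m_v.
$$

On each cell, $\psi(\cdot\mid z)$ takes values in a subinterval of $[0,\infty)$ of length $h=2L_\psi/s$. Thus $\mathrm{Var}_v\le hm_v$, which gives the first claim. Also $\mathrm{Var}_v\le h^2/4$, which together with $m_v\ge q_{\min}$ gives the second. ∎

### A.3 Proof of Theorem 2.2

Apply Lemma A.1 with $g=k^{-1}\sum_xp_x$ and $c=\log k$. The density ratio of $\Xi_s\hat P_r^{M,s}$ to $\Xi_sG(\cdot\mid w_r)$ at $Y_{r+1}$ is $\hat P_r^{M,s}(V_{r+1})/G(V_{r+1}\mid w_r)$. Therefore

$$
\mathbb E\,\mathrm{KL}(P_r\|\Xi_sG)=\mathbb E\,\mathrm{KL}(P_r\|\Xi_s\hat P_r^{M,s})+\mathbb E\,\mathrm{KL}(\hat P_r^{M,s}\|G).
$$

Drop the last term and apply the inequalities of Pinsker and Jensen. ∎

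### A.4 Proof of Proposition 2.3

In both parts the hidden state contains a clock equal to $t\bmod\theta$.

*Proof of (i).* The state also contains a uniform label $\sigma\in\{\pm1\}^b$ that never changes. Thus $k=\theta2^b$ and $\Theta=\theta$. Give $\mathbb Y=\{1,\dots,b\}\times\{\pm1\}$ the uniform measure and the discrete metric. Put $\phi_i(j,u)=u\mathbf 1\{j=i\}$ and $a=\frac14\sqrt{\theta b/M}$. The source emits from $Q_\sigma$ at phase $0$ and from $\mu$ at the other phases.

If $\theta$ divides $r+1$, the window contains $\lfloor M/\theta\rfloor$ draws from $Q_\sigma$, and the rest is independent noise. Lemma A.2 gives $\mathbb E\|Q_\sigma-\nu\|\ge a/4$ for every window predictor. The infinite observation sequence determines $\sigma$ almost surely. Along these times, martingale convergence therefore gives $\mathbb E\|P_r-Q_\sigma\|\to0$. The triangle inequality completes the proof.

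*Proof of (ii).* The state also contains a uniform sign $\sigma$, redrawn whenever the clock is $0$. With $\mu$ the Lebesgue measure, the emission density is $1+\sigma(y-\frac12)$ at phase $\theta-1$, and $1+\sigma\sin(2\pi sy)/(2\pi s)$ at all other phases.

Let $r+1\equiv\theta-1\pmod\theta$, and let $m=\mathbb E[\sigma\mid Y_{0:r}]$ for the current sign. Then $m$ depends only on the positions of the last $n=\theta-1$ observations within their cells. It is symmetric and independent of $V_{0:r}$. Since $P_r([\frac12,1])=\frac12+\frac m8$, every predictor based on $V_{0:r}$ has expected error at least $\mathbb E|m|/8$.

Given $\sigma$, the $n$ signs of $\sin(2\pi sY_t)$ independently equal $\sigma$ with probability $\frac12+a$, where $a=1/(2\pi^2s)$. Let $\hat\sigma$ be their majority, and write $n=2j+1$. Differentiating the binomial tail gives

$$
\mathbb E|m|\ge\mathbb E[\sigma\hat\sigma]=2n\binom{2j}{j}\int_0^a\Big(\frac14-y^2\Big)^jdy\ge a\sqrt{n/2}\ge\frac{a\sqrt\theta}{2}.
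$$

Here we used $\binom{2j}j4^{-j}\ge(2n)^{-1/2}$ and $(1-4a^2)^j\ge\frac12$, the latter because $\theta\le s^2$. Finally, $32\pi^2<320$. ∎

## Appendix B. Proofs of the Results in Section 4

### B.1 Auxiliary Results

Consider programs that run in parallel at the $M$ positions. Position $t$ starts with the binary digits of $t$ and a bit string that is a fixed function of $w_t$. Two instructions are allowed.

- A *local step* evaluates one Boolean circuit, the same at every position.
- A *fetch* copies a designated register from the position whose address is held in another register.

**Lemma B.1.** *Suppose a program uses $d'$ bits per position, counting inputs, gates and fetched bits. Suppose its circuit depths and its number of fetches sum to $T'\ge1$. Then (2) executes it exactly with any width $d\ge Cd'$ and any depth $T\ge CT'$, using weights in $\{-2,-1,0,1\}$.*

*Proof.* Give each bit its own coordinate, and let $E_E$ supply the initial strings. Write the circuits with NOR gates and constants. With $W_V=0$ and $W_W=I$, one layer evaluates a level of gates by $\mathrm{ReLU}(1-x_a-x_b)$, sets constants through the bias, and copies the other bits by $\mathrm{ReLU}(x_a)$.

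For a fetch, first compute the complements of the address and of the position code. Let $W_Q$ select the address and its complement, and let $W_K$ select the position code and its complement. The score counts agreeing digits, so it is $\ell$ at the target and at most $\ell-1$ elsewhere. The other positions receive total attention at most $(M-1)e^{-\beta}<1/2$.

Let $W_V$ move the source register to the destination. Let the feed-forward part output zero at the destination and copy everything else. Each destination coordinate is then within less than $1/2$ of the desired bit, and rounding makes it exact. Surplus layers copy, and surplus coordinates stay zero. ∎

We also use the standard fact that a polynomial-time computable function of $n$ bits has Boolean circuits of size $n^{O(1)}$ (Arora and Barak, 2009, Theorem 6.6).

### B.2 Proof of Lemma 4.1

Start from $\lambda_0$, the transition matrix of $X$, and the kernel $Q(C_v\mid z)$. Mix each with the corresponding uniform law, giving the latter weight $\zeta=\epsilon/(8M)$. By (4), all entries are then at least $2^{-\ell}$.

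The probability of a hidden path together with a string of length at most $M+1$ has at most $4M$ factors. Each factor is at least $1-\zeta$ times its original value, and $(1-\zeta)^{4M}\ge e^{-\epsilon}$. This proves (i).

After any string $u$, the conditional law under $g$ of the next hidden state has all entries at least $2^{-\ell}$. Hence $g(u'\mid u)\ge2^{-\ell}e^{-\epsilon}p_x(u')$ for every $x$. As $\ell\ge5$, this proves (ii). ∎

### B.3 Proof of Theorem 4.2

We describe a program and apply Lemma B.1.

*Step 1: arithmetic.* A floating point number is either $0$ or $2^{-\xi}(1-u)$, where $\xi$ is an integer with $|\xi|\le2^{3\ell}$, and $u\in[0,\frac12)$ is a multiple of $2^{-\ell-5}$. It occupies $O(\ell)$ bits, so a rounded sum, product or quotient costs $\ell^C$ gates. The nonzero quantities to which we apply this arithmetic lie between $2^{-2\ell(M+1)-1}$ and $2$, within the exponent range.

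Say that a computed number has *error $j$* if the logarithm of its ratio to the exact value is at most $j2^{-\ell-3}$ in absolute value. Zeros are computed exactly, and a rounded constant has error $1$. If two operands have errors $j$ and $j'$, their rounded product or quotient has error $j+j'+1$. Their rounded sum has error $\max(j,j')+1$, because they are nonnegative.

*Step 2: the filter.* The embedding supplies the rounded values $B(w_t\mid z)$, $z\in S$. The entries of $A$ and $\lambda$ are circuit constants. Position $t$ forms $O_t=O(w_t)$ if $t>M-i$, and $O_t=I$ otherwise. These entries have error $3$.

In round $h=0,\dots,\lceil\log_2M\rceil-1$, each position $t>2^h$ fetches the matrix at $t-2^h$ and multiplies its own matrix by it on the left. The other positions address themselves and keep their matrices. At the end, position $M$ holds $O_1\cdots O_M$. One round takes error $j$ to $2j+k$, so the final error is at most $2M(k+3)\le5Mk$.

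Next compute $f=\lambda O_1\cdots O_M$ and

$$
\pi(z)=\frac{\sum_{x:\,x_1=z}f(x)}{\sum_xf(x)}.
$$

The exact values satisfy $\pi(z)\ge2^{-\ell}$ and $g_i(v\mid w)=\sum_z\pi(z)B(v\mid z)$. The computed values $\hat\pi(z)$ have error at most $10Mk+4k+3\le16Mk$. By (4), $|\log(\hat\pi(z)/\pi(z))|\le\epsilon/8$. Consequently,

$$
F_v:=\log\sum_z\hat\pi(z)B(v\mid z)\qquad\text{satisfies}\qquad|F_v-\log g_i(v\mid w)|\le\epsilon/8.
$$

With sums arranged in balanced trees, this step uses $\ell^Ck^3$ bits and has depth $\ell^C$.

*Step 3: the readout when $R\le(\ell+2)^{2|S|}$.* For each $v$, compute the sum in $F_v$. This adds error at most $|S|+1\le16Mk$. Compute its logarithm to within $2^{-\ell}$, and store it as a difference of two nonnegative binary numbers with $\ell$ fractional digits. The matrix $E_U$ combines the digits using weights $\pm2^j$ with $|j|\le\ell$. The resulting logit is within $\epsilon/8+2^{-\ell}$ of $F_v$. This uses $\ell^C|S|R$ bits and depth $\ell^C$.

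*Step 4: the readout when $R>(\ell+2)^{2|S|}$.* Write $\hat\pi(z)=2^{-\xi_z}(1-u_z)$. The bounds in Step 2 give $\xi\in\{-1,\dots,\ell\}^S$. Define

$$
c_{v,\xi}=\sum_z2^{-\xi_z}B(v\mid z),\qquad\omega_{v,\xi}(z)=2^{-\xi_z}B(v\mid z)/c_{v,\xi}.
$$

Then $\omega_{v,\xi}$ is a probability vector, $|\log c_{v,\xi}|\le2\ell$, and

$$
F_v=\log c_{v,\xi}-\sum_{j\ge1}\frac{\langle\omega_{v,\xi},u\rangle^j}{j}.
$$

Since $0\le\langle\omega_{v,\xi},u\rangle<\frac12$, truncating at $j=\ell$ costs at most $2^{-\ell}$. The truncation is a polynomial in $u$. By the multinomial theorem, its nonconstant coefficients have absolute value at most $1$. It is therefore a linear combination of the features

$$
\mathbf 1\{\xi=\xi'\}\,u^{\mathbf j},\qquad\xi'\in\{-1,\dots,\ell\}^S,\quad\mathbf j\in\mathbb Z_+^S,\quad|\mathbf j|\le\ell,
$$

with coefficients that depend only on $(v,\xi',\mathbf j)$ and are bounded by $2\ell$.

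There are at most $(\ell+2)^{2|S|}<R\le2^\ell$ features. Each lies in $[0,1]$ and has an exact binary expansion with at most $\ell(\ell+5)+1\le2^{2\ell}$ digits. A local step computes all these digits with $\ell^C\rho$ gates and depth $\ell^C$; note that $|S|\le\ell$ in this case.

In row $v$ of $E_U$, give each digit its place value times the coefficient of its feature, rounded to the weight grid. Rounding changes the logit by at most $2^{3\ell}2^{-4\ell}$. The logit is thus within $2\cdot2^{-\ell}$ of $F_v$.

*Step 5: conclusion.* Since $2^{-\ell}\le\epsilon/32$, in both cases every logit is within $\epsilon/2$ of $\log g_i(v\mid w)$. Softmax normalization adds at most $\epsilon/2$. The program uses $\ell^Ck^3\rho$ bits and has depth $\ell^C$, so Lemma B.1 applies for a large enough $C_0$. ∎

## Appendix C. Proofs of the Results in Section 5

### C.1 Auxiliary Results

We use Le Cam's inequality in the form

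$$
\sum_v\sqrt{P(v)P'(v)}\le\sqrt{1-\|P-P'\|^2}\le1-\tfrac12\|P-P'\|^2.\tag{7}
$$

The next lemma takes the place of a mixing assumption. It says that the current hidden state has usually been visited many times before.

**Lemma C.1.** *Let $\mathsf n_a=\#\{0\le t\le a:X_t=X_a\}$. Then*

$$
\mathbb E\frac1{\mathsf n_a}\le\frac{\Theta k\,(1+\log(a+1))}{a+1}.
$$

*Proof.* The successive visits to any one state contribute $1,\frac12,\frac13,\dots$ to $\sum_{i=0}^a1/\mathsf n_i$. On every path, this sum is therefore at most $k(1+\log(a+1))$.

For $0\le i\le a$, count only the visits during $[a-i,a]$ and apply the Markov property at time $a-i$. This gives $\mathbb E[1/\mathsf n_a]\le\sum_x\theta_x\mathbb E_x[1/\mathsf n_i]$. Average over $i$. ∎

### C.2 Proof of Theorem 5.1

Let $p$ be the law of a training pair, so that $p(\cdot\mid w_r)=\hat P_r^{M,s}$. Put

$$
\mathcal R(\gamma)=\sum_{l=1}^{\tilde K}\log\frac{p(v^l\mid w^l)}{\mathsf T^\gamma(v^l\mid w^l)},\qquad \mathcal D(\gamma)=\sum_wp(w)\,\|p(\cdot\mid w)-\mathsf T^\gamma(\cdot\mid w)\|^2.
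$$

*Step 1: a good policy.* Take $\epsilon=1/\tilde K$, so that (4) holds. Apply Lemma 4.1 with $\lambda_0=\mathrm{Law}(X_{r-M+1})$, and then Theorem 4.2 with $i=M$. The resulting policy $\bar\gamma$ satisfies

$$
\mathbb E\frac{p(v\mid w)}{\mathsf T^{\bar\gamma}(v\mid w)}\le e^\epsilon\sum_{w,v:\ p(w,v)>0}p(v\mid w)\,g(w)\,\frac{p(w,v)}{g(wv)}\le e^{2\epsilon}.
$$

Thus $\mathbb Ee^{\mathcal R(\bar\gamma)}\le e^2$. By optimality and Markov's inequality, with probability at least $1-\delta/2$,

$$
\mathcal R(\gamma^*)\le\mathcal R(\bar\gamma)\le2+\log(2/\delta).
$$

*Step 2: a uniform bound.* For each fixed $\gamma$, independence and (7) give $\mathbb Ee^{-\mathcal R(\gamma)/2}\le e^{-\tilde K\mathcal D(\gamma)/2}$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$,

$$
\tilde K\mathcal D(\gamma)\le\mathcal R(\gamma)+2H+2\log(2/\delta)\qquad\text{for all }\gamma\in\Gamma.
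$$

On both events, $\tilde K\mathcal D(\gamma^*)\le2H+3\log(2/\delta)+2$. The test error is at most $\mathcal B_r(M,s)+\sqrt{\mathcal D(\gamma^*)}$, and Theorem 2.2 completes the proof. ∎

### C.3 Proof of Proposition 5.2

Take $\epsilon=1/r$, so that (4) holds. Let $g$ be given by Lemma 4.1, with any $\lambda_0$, and put $G=\frac1{M+1}\sum_{i=0}^Mg_i$. The predictor $G$ is deterministic and need not be a Transformer. Let $I=\{M,\dots,r-M\}$ be the set of label times. For a window predictor $\nu$, define

$$
\mathcal R(\nu)=\sum_{t\in I}\log\frac{\bar P_{t-1}(V_t)}{\nu(V_t\mid w_{t-1})}.
$$

*Step 1: a pathwise bound on the training loss.* Group the terms of $\sum_i\mathcal R(g_i)$ by $a=t-i$:

$$
\sum_{i=0}^M\mathcal R(g_i)=\sum_{a=0}^{r-M}\ \sum_{t\in I\cap[a,a+M]}\log\frac{\bar P_{t-1}(V_t)}{g(V_t\mid V_{a:t-1})}.
$$

Each inner sum runs over an interval $[t_1,t_2]$ of at most $M+1$ times, and equals

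$$
\log\frac{\Pr(V_{t_1:t_2}\mid V_{0:t_1-1})}{g(V_{t_1:t_2}\mid V_{a:t_1-1})}.
$$

The numerator is a mixture of the numbers $p_x(V_{t_1:t_2})$. By Lemma 4.1(ii), the inner sum is at most $\ell$. The average of $\mathcal R(g_i)$ over $i$ is therefore at most $\ell r/M$.

Concavity of the logarithm gives the same bound for $G$. Theorem 4.2 approximates every $g_i$ within $\Gamma$, and $\gamma_M$ is optimal. Hence, almost surely,

$$
\mathcal R(G)\le\frac{\ell r}{M},\qquad\mathcal R(\mathsf T^{\gamma_M})\le\min_i\mathcal R(g_i)+r\epsilon\le\frac{\ell r}{M}+1.\tag{8}
$$

*Step 2: accuracy on the training windows.* Fix $\nu$. By (7), each factor

$$
\sqrt{\frac{\nu(V_t\mid w_{t-1})}{\bar P_{t-1}(V_t)}}\ \exp\Big(\tfrac12\|\bar P_{t-1}-\nu(\cdot\mid w_{t-1})\|^2\Big)
$$

has conditional mean at most $1$ given $V_{0:t-1}$. The product over $t\in I$ thus has mean at most $1$. Apply Markov's inequality and a union bound over $G$ and all the $\mathsf T^\gamma$. Since $\log(r(|\Gamma|+1))\le2H$, with probability at least $1-1/r$ all these predictors satisfy

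$$
\sum_{t\in I}\|\bar P_{t-1}-\nu(\cdot\mid w_{t-1})\|^2\le\mathcal R(\nu)+4H.
$$

Combine this with (8), $H\le r/M$ and $\ell\ge5$ to obtain

$$
\sum_{t\in I}\|\mathsf T^{\gamma_M}(\cdot\mid w_{t-1})-G(\cdot\mid w_{t-1})\|^2\le\frac{4\ell r}{M}+2+16H\le\frac{8\ell r}{M}.
$$

Define $f_\gamma(w)=\mathbf 1\{\|\mathsf T^\gamma(\cdot\mid w)-G(\cdot\mid w)\|>\tau/2\}$. On the same event,

$$
\sum_{a=0}^{r-2M}f_{\gamma_M}(V_{a:a+M-1})\le\frac{32\ell r}{M\tau^2}.\tag{9}
$$

*Step 3: from observed failures to failure probabilities.* Put $F_\gamma(x)=\mathbb E_xf_\gamma(V_{0:M-1})$ and $\mathcal F_a=\sigma(X_{0:a},V_{0:a-1})$. For fixed $\gamma$, the indicator $f_\gamma(V_{a:a+M-1})$ is $\mathcal F_{a+M}$-measurable and has conditional mean $F_\gamma(X_a)$ given $\mathcal F_a$. Since $1-(1-e^{-1})F\le e^{-F/2}$,

$$
\mathbb E\Big[\exp\big(\tfrac12F_\gamma(X_a)-f_\gamma(V_{a:a+M-1})\big)\,\Big|\,\mathcal F_a\Big]\le1.
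$$

The product of these exponentials over one residue class of $a$ modulo $M$ has mean at most $1$. Take a union bound over the $M$ classes and over $\Gamma$, noting that $\log(rM|\Gamma|)\le2H$. With probability at least $1-1/r$, every $\gamma$ satisfies

$$
\sum_{a=0}^{r-2M}F_\gamma(X_a)\le2\sum_{a=0}^{r-2M}f_\gamma(V_{a:a+M-1})+4MH.\tag{10}
$$

*Step 4: the test window.* This window starts at $a^*=r-M+1$. Extending the left side of (10) up to $a^*$ adds at most $M+1\le MH$. By (9) and (10), outside an event of probability at most $2/r$,

$$
\mathsf n_{a^*}\,F_{\gamma_M}(X_{a^*})\le\sum_{a=0}^{a^*}F_{\gamma_M}(X_a)\le\frac{64\ell r}{M\tau^2}+5MH.
$$

The policy $\gamma_M$ depends only on $V_{0:r-M}$, so it is $\mathcal F_{a^*}$-measurable. Since $r/2\le a^*+1\le r+1$, Lemma C.1 gives $\mathbb E[1/\mathsf n_{a^*}]\le2\Theta k\ell/r$. Therefore

$$
\Pr\big(f_{\gamma_M}(w_r)=1\big)=\mathbb EF_{\gamma_M}(X_{a^*})\le\frac{128\,\Theta k\ell^2}{M\tau^2}+\frac{10\,\Theta k\ell MH}{r}+\frac2r.
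$$

Finally, Lemma 4.1(ii) allows $c=\ell$ in Lemma A.1. The inequalities of Pinsker and Markov then give

$$
\Pr\big(\|G(\cdot\mid w_r)-\bar P_r\|>\tau/2\big)\le\frac{2\Theta\ell}{M\tau^2}.
$$

Adding the last two bounds proves the claim. ∎

### C.4 Proof of Theorem 5.3

The bound is trivial for $r<H$, so let $r\ge H$. Put $\mathcal E_j=\|\hat{\mathsf T}_{M_j}-\bar P_r\|$. We have $M_j\le4^J\le r/H$. With $\tau=2^{-j}$, both $1/(M_j\tau^2)$ and $M_jH/r$ are at most $2^{j-J}$. Proposition 5.2 gives

$$
\Pr(\mathcal E_j>2^{-j})\le260\,\Theta k\ell^2\,2^{j-J}.\tag{11}
$$

Let $j^*$ be the largest $j\le J$ such that $\mathcal E_i\le2^{-i}$ for all $i\le j$. It exists because $\mathcal E_0\le1$. By the triangle inequality, all comparisons up to $j^*$ pass, so $\hat\jmath\ge j^*$. The comparisons between $j^*$ and $\hat\jmath$ pass by definition, and hence

$$
\mathcal E_{\hat\jmath}\le2^{-j^*}+3\sum_{i>j^*}2^{-i}=4\cdot2^{-j^*}.
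$$

If $j^*=j-1$ for some $j\le J$, then $\mathcal E_j>2^{-j}$. By (11),

$$
\mathbb E\,2^{-j^*}\le2^{-J}+\sum_{j=1}^J2^{1-j}\Pr(\mathcal E_j>2^{-j})\le(1+520\,J\Theta k\ell^2)\,2^{-J}.
$$

Since $J\le\ell$ and $2^{-J}\le2\sqrt{H/r}$, we obtain $\mathbb E\|\hat{\mathsf T}-\bar P_r\|\le C\Theta k\ell^3\sqrt{H/r}$.

Theorem 2.2 with $M=r+1$ gives

$$
\mathbb E\|P_r-\Xi_s\bar P_r\|\le\sqrt{\frac{\Theta\log k}{2(r+2)}}+\sqrt{\frac{\Theta\Delta_s}{2}}.
$$

The first term is absorbed into $C\Theta k\ell^3\sqrt{H/r}$, and the triangle inequality completes the proof. ∎

### C.5 Proof of Corollary 5.4

In both cases $\Theta\le k$ and $\ell=O(\log r)$. In (i), $R=s^D$, and $\Delta_s\le2/s^2$ by Proposition 2.1. In (ii), $\Delta_s=0$. The upper bounds follow from Theorem 5.3 and (5).

For the lower bounds, let every hidden state emit from the same law $Q_\sigma$. Then $P_r=Q_\sigma$, and Lemma A.2 applies with $n=r+1$.

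For (i), put $h=\lceil n^{1/(D+2)}\rceil$ and divide $[0,1]^D$ into $b=h^D$ equal cubes. Let $\phi_i(y)=\prod_{j=1}^D\sin(2\pi hy_j)$ on the $i$th cube and zero elsewhere, and take $a=1/(2\pi Dh)$. The densities are $1$-Lipschitz and at least $1/2$. Also $16na^2\le b$ and $c_0=(2/\pi)^D$, so the error is at least $c_2r^{-1/(D+2)}$.

For (ii), split the alphabet into $b=R/2$ pairs, let $\phi_i$ take the values $\pm1$ on the $i$th pair and zero elsewhere, and take $a=\frac14\sqrt{b/n}$. The error is at least $a/4\ge c_2\sqrt{R/r}$. ∎

## References

- K. Akman, J. Feldman Starosta, N. Saldi and S. Yüksel. When can optimally trained Transformers achieve near-lossless token prediction for non-Markovian data? arXiv:2610.41038, 2026.
- S. Arora and B. Barak. *Computational Complexity: A Modern Approach*. Cambridge University Press, 2009.
- P. Assouad. Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris*, 296, 1983.
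- J. J. Birch. Approximations for the entropy for functions of Markov chains. *Ann. Math. Statist.*, 33, 1962.
- Y. Han, T. Jiang and Y. Wu. Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. arXiv:2404.15454, 2024.
- J. Hu, Q. Liu and C. Jin. On limitation of Transformer for learning HMMs. arXiv:2406.04089, 2024.
- M. Kavian, A. Zaidi and M. Sefidgaran. Information-theoretic analysis of next-token prediction under Markovian data. arXiv:2609.34731, 2026.
- I. Kong, N. Dexheimer and J. Schmidt-Hieber. Generalization bounds for Transformer-based next-token prediction in a language model. arXiv:2606.13280, 2026.
- O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 35, 1990.
- Z. Li, H. Liu, D. Zhou and T. Ma. Chain of thought empowers Transformers to solve inherently serial problems. *ICLR*, 2024.
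- B. Liu, J. T. Ash, S. Goel, A. Krishnamurthy and C. Zhang. Transformers learn shortcuts to automata. *ICLR*, 2023.
- S. Park and S. Tu. Short-context prediction in continuous-state dynamical systems. arXiv:2612.21956, 2026.
- V. Sharan, S. Kakade, P. Liang and G. Valiant. Prediction with a short memory. *STOC*, 2018.
- M. Udell and A. Townsend. Why are big data matrices approximately low rank? *SIAM J. Math. Data Sci.*, 1, 2019.
- W. H. Wong and X. Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.*, 23, 1995.
- J. Wu and C. Cai. Transformer-based masked diffusion models provably learn distributions with latent structure. arXiv:2610.12544, 2026.
- Z. Yang, Z. Dai, R. Salakhutdinov and W. W. Cohen. Breaking the softmax bottleneck: a high-rank RNN language model. *ICLR*, 2018.
- T. Zhang. From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.*, 34, 2006.
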